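\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\mx}{\mu^*_{\max}}

\title{Optimal Nonparametric Thompson Sampling for General Rewards\\ with Unknown Smoothness and Unknown Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian optimization in dimension $d$ when neither the smoothness of the objective nor the tails of the noise are known. We propose Thompson sampling on a tree of Dirichlet processes, with a single tuning parameter $B$. The method is no-regret whenever the objective is bounded and continuous at a maximizer and the noise is dominated by an integrable variable. If the objective is $\beta$-H\"older at a maximizer and the noise has a bounded moment of order $p\in(1,2]$, the regret after $n$ rounds is at most $3B+O(nB^{-1/\chi})$, where $\chi=d/\beta+1/(p-1)$. This holds simultaneously for all $\beta<d$ and all $p$. For $\beta\ge d$, the second term carries a factor $(\log\log B)^7$. We prove a matching lower bound, and thereby determine all regret exponents that are achievable when smoothness and tails are both unknown. In the setting of Zhang, Ren and Peng (2026), the regret exponent falls from more than $1-1/(3d+3)$ to the optimal value $1-1/(d+2)$.
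\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of a costly, noisy function. It keeps a probabilistic \emph{surrogate model} of the rewards and passes it to an \emph{acquisition policy}, such as Thompson sampling (TS), which picks the next evaluation. Most guarantees concern Gaussian process (GP) surrogates. They require an objective adapted to a given kernel and, usually, light-tailed noise.

\citet{ZRP} replace the GP by an infinite mixture of GPs, the $\infty$-GP, built from a Dirichlet process (DP). Their main theorem states that TS with forced exploration has sublinear regret when the objective is Lipschitz and the rewards have smooth densities with sub-Weibull tails. This leaves open how general the rewards can be, and what regret is possible when their regularity is unknown.

We address both questions with a different DP surrogate. Suppose that the objective is H\"older at a maximizer, with exponent $\beta$ and constant $L$, and that the $p$th absolute moment of the noise is at most $\sigma^p$. Put
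\begin{equation}\label{eq:rho}
\chi=\frac d\beta+\frac1{p-1},\qquad
\rho(B)=\Big(\frac{L^{d/\beta}\sigma^{p/(p-1)}}{B}\Big)^{1/\chi},\qquad
\Lambda(B)=\begin{cases}1,&\beta<d,\\(\log\log B)^7,&\beta\ge d.\end{cases}
\end{equation}
Our algorithm receives an exploration budget $B$ and none of $\beta,L,p,\sigma$. Its regret is at most $3B+O(\Lambda(B)\,n\rho(B))$ (Theorem~\ref{thm:main}). Conversely, any policy whose regret is at most $B$ on one such class has regret $\Omega(n\rho(B))$ on each of the others (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering\footnotesize
\caption{Worst-case guarantees on a continuous decision space}\label{tab}
\begin{tabular}{lllll}
\toprule
Paper&Objective&Noise&Optimal adaptation to&Regret\\
\midrule
\citet{ZRP}&Lipschitz&sub-Weibull, smooth&--&$n^{1-g}$, $g<\frac1{3d+3}$\\
\citet{Lu}&Lipschitz&$p$th moment&--&$\tilde O(n^{\chi/(\chi+1)})$\\
\citet{Hadiji}, $d=1$&H\"older at $x^*$&sub-Gaussian&$\beta,L$&$(B+n\rho)\log^{3/2}B$\\
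\textbf{This work}&H\"older at $x^*$&$p$th moment&$\beta,L,p,\sigma$&$B+\Lambda n\rho$\\
\textbf{This work}&continuous at $x^*$&integrable envelope&--&$o(n)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places these results. Relative to \citet{ZRP}, the assumptions are weaker, the exponent is optimal, and no forced exploration is used. Relative to the bandit literature, two things are new to our knowledge. The first is the optimal trade-off under joint ignorance of smoothness and tails. The second is that this trade-off is attained up to constant factors when $\beta<d$, which was not known even for sub-Gaussian noise.

\subsection{Related Works}

For Lipschitz objectives and light tails, the minimax exponent $(d+1)/(d+2)$ is classical \citep{Kleinberg,KSU,HOO}. \citet{Lu} obtain the exponent for noise with a bounded $p$th moment when the parameters are known. They also give bounds in terms of the zooming dimension, which we do not pursue. With known parameters, worst-case logarithmic factors can be avoided by running the policy of \citet{Wei} on a grid.

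\citet{LC} show that unknown smoothness has a polynomial cost. The closest work to ours is \citet{Hadiji}, who identifies the optimal exponents for sub-Gaussian noise and attains them by successively coarser discretizations; see also \citet{ZM}. Our budget $B$ and our notion of an achievable rate are taken from Hadiji's paper. Unknown tails have been studied for finitely many arms \citep{Genalti24,Genalti26,DoNguyen}. The assumption-free frontier of \citet{Genalti26} requires bounds that are linear in the reward scale at every horizon. We fix the scale and let the horizon grow, so the two frontiers answer different questions.

DP posterior sampling for finitely many arms is studied by \citet{Riou}, \citet{Baudry} and \citet{VM}. We borrow the optimistic pseudo-observations of the first of these papers. For TS on Lipschitz classes with light tails, see \citet{Grant} and \citet{Kang}. Running a bandit at each node of a tree goes back to \citet{UCT}, and TS versions appear in \citet{Bai} and \citet{Carlsson}. Exploration bonuses that grow geometrically toward the root are due to \citet{CM}. Our prior acts like a bonus inversely proportional to the number of visits, a device used for combining bandit algorithms by \citet{Cutkosky}. Our proof also draws on the random-walk view of greedy policies in \citet{Bayati}.

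Section~\ref{sec:problem} states the problem. Sections~\ref{sec:model} and~\ref{sec:ts} define the surrogate and the policy. Section~\ref{sec:theory} contains the upper and lower bounds, and Section~\ref{sec:comp} discusses computation. All proofs are in the Appendix.

\section{Problem Formulation and Background}\label{sec:problem}

Let $\X\subset[0,1]^d$ be compact, and let $\|\cdot\|$ be the supremum norm. In round $t$ the decision maker selects $x_t\in\X$ and observes a reward $y_t$. Given the past and $x_t$, this reward has the unknown law $f^*(\cdot\mid x_t)$, with mean $\mu^*(x_t)$. Throughout, $\mu^*$ is bounded and attains its maximum $\mx$. Write $\epsilon_t=y_t-\mu^*(x_t)$, let $\epsilon(x)$ denote a generic noise variable at $x$, and set
\[
\Delta(x)=\mx-\mu^*(x),\qquad R(n)=\sum_{t=1}^n\Delta(x_t),\qquad \Reg_n=\E R(n).
\]

\begin{assumption}[General rewards]\label{as:weak}
The objective is continuous at some maximizer $x^*$. There is a random variable $Z\ge0$ with $\E Z<\infty$ such that $\PP(|\epsilon(x)|>z)\le\PP(Z>z)$ for all $x$ and $z$.
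\end{assumption}

\begin{assumption}[Quantitative regularity]\label{as:rate}
For some $\beta,L,\sigma>0$, some $p\in(1,2]$ and some maximizer $x^*$, every $x\in\X$ satisfies $\Delta(x)\le L\|x-x^*\|^\beta$ and $\E|\epsilon(x)|^p\le\sigma^p$.
\end{assumption}

We write $\F(\beta,L,p,\sigma)$ for the class of reward models that satisfy Assumption~\ref{as:rate} and $|\mx|\le1$.

\subsection{Limitations of the Existing Guarantee}

Theorem 2(a) of \citet{ZRP} involves the H\"older order $\alpha$ of the reward density, an exploration exponent $\lambda_1$ and a discretization exponent $\lambda_2$. Together with their bound on the discretization error, it gives regret $\tilde O(n^{1-g})$, where
\[
g=\min\Big\{\frac{\alpha(1-\lambda_1)-(3\alpha+2)\lambda_2}{2(1+\alpha)},\ \lambda_1,\ \frac{\lambda_2}d\Big\}.
\]
The best choice equalizes the three terms, which gives
\[
g=\frac{\alpha}{(3\alpha+2)(d+1)}<\frac1{3d+3}.
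\]
Their argument estimates the whole reward density at each grid point. This excludes discrete and polynomially tailed rewards, and it makes the rate depend on $\alpha$, although regret involves only means. Our analysis does not use their theorem.

\section{Tree Dirichlet Process Surrogate Modeling}\label{sec:model}

Fix a budget $B\ge2$ and put $H=\lceil\log_2B\rceil$. Build a binary tree of cells with root $[0,1]^d$ by halving each cell of depth $k<H$ along coordinate $1+(k\bmod d)$. The \emph{design point} of a leaf is a point of $\X$ nearest to the center of that leaf. If a cell of depth $k$ contains $x^*$, the triangle inequality shows that every design point $x$ below it satisfies
\begin{equation}\label{eq:diam}
\|x-x^*\|\le2\cdot2^{-\lfloor k/d\rfloor}\le4\cdot2^{-k/d}.
\end{equation}

Let $G_0$ be any probability measure on $[-2H,2H]$ with mean $H$. The law of the rewards collected through a cell $v$ of depth $k$ receives the prior
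\begin{equation}\label{eq:prior}
\mathrm{DP}(\nu_vG_0),\qquad \nu_v=\frac{B\,2^{-k}}{H}\Big(2-\frac kH\Big).
\end{equation}
This is only a working model, and all our guarantees are frequentist.

Each feature of \eqref{eq:prior} has a role. The prior mean $H$ diverges with $B$, so it eventually exceeds the unknown maximum. The concentration $\nu_v$ is nearly proportional to the volume of $v$, so all resolutions share one budget. Finally, a parent has slightly more prior mass than its two children together. This surplus absorbs part of the noise.

\section{Posterior Distribution and Thompson Sampling}\label{sec:ts}

\subsection{Posterior Distribution}

At any time, let $T_v$ be the set of completed rounds that were routed through $v$, and let $N_v=|T_v|$. By conjugacy \citep{Ferguson}, the posterior at $v$ is $\mathrm{DP}(\alpha_v)$, where
\[
\alpha_v=\nu_vG_0+\sum_{t\in T_v}\delta_{y_t}.
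\]
A posterior draw can be represented as $\Gamma_v/\Gamma_v(\mathbb R)$, where $\Gamma_v$ is a gamma process with shape measure $\alpha_v$. The mean of the drawn distribution is
\begin{equation}\label{eq:sample}
\hat\mu_v=\frac{\int y\,\Gamma_v(dy)}{\Gamma_v(\mathbb R)}.
\end{equation}

\subsection{Tree-DP Thompson Sampling}

\begin{algo}[Tree-DP-TS with budget $B$]\label{alg}
In each round $t$, start at the root.
\begin{enumerate}
\item Draw fresh independent samples \eqref{eq:sample} for the two children of the current cell. Move to the child with the larger sample, breaking ties arbitrarily. Repeat until a leaf is reached.
\item Evaluate the design point $x_t$ of that leaf and observe $y_t$.
\item Add $t$ to $T_v$ for every cell $v$ on the path.
\end{enumerate}
\end{algo}

The algorithm does not use the horizon and does not truncate rewards. Its \emph{anytime version with exponent $m\in(0,1]$} restarts it on epochs of lengths $2^k$, $k\ge0$, with $B=\max\{2,2^{km}\}$.

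\section{Theoretical Analysis: Optimal Adaptation to Smoothness and Tails}\label{sec:theory}

The analysis treats the prior as credit that a cell spends by incurring regret. A small cell around $x^*$ spends very slowly, so its samples stay high. Its sibling is then chosen, with rare exceptions, only while the sibling has credit left. Hence their parent also keeps some credit, and the argument climbs to the root. Only one path and its siblings need to be controlled. The starting depth is chosen in the proof, not by the algorithm, and this is the source of adaptation.

\subsection{Concentration of the Tree-DP Model}

The noise enters only through the function
\[
\Phi(a)=\int_a^\infty\sup_{x\in\X}\E\min\{\epsilon(x)^2/q^2,1\}\,dq,\qquad a>0.
\]
Under Assumption~\ref{as:weak}, $\Phi(a)\le2\E\min\{Z^2/a,Z\}$, which tends to zero as $a\to\infty$. Under Assumption~\ref{as:rate}, the inequality $\min\{z^2,1\}\le|z|^p$ gives
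\begin{equation}\label{eq:phi}
\Phi(a)\le\frac{\sigma^pa^{1-p}}{p-1}.
\end{equation}

\begin{lemma}[Reward noise]\label{lem:noise}
Fix a cell $v$ and $a,s>0$. With probability at least $1-17\Phi(a)/s$, at all times,
\[
\Big|\sum_{t\in T_v}\epsilon_t\Big|\le a+sN_v
\quad\text{and}\quad
\Big(\sum_{t\in T_v}\epsilon_t^2\Big)^{1/2}\le a+sN_v .
\]
\end{lemma}

\begin{lemma}[Posterior noise]\label{lem:gamma}
Let $\Gamma$ be a gamma process with finite shape measure $\alpha$. Suppose that the norms of $g$ in $L^\infty(\alpha)$ and $L^2(\alpha)$ are both at most $A$, where $A>0$. Then for every $\ell>0$,
\[
\PP\Big(\Big|\int g\,d\Gamma-\int g\,d\alpha\Big|>2A\ell\Big)\le3e^{-\ell}.
\]
\end{lemma}

Both lemmas follow from standard arguments, given in Appendix~\ref{ec:conc}.

\subsection{Regret Analysis for General Rewards}

\subsubsection{The Credit Lemma}

Fix a depth $h\in\{1,\dots,H\}$ and put $b=B2^{-h}$. Let $v_0\subset v_1\subset\dots\subset v_h$ be cells containing $x^*$, where $v_j$ has depth $h-j$. Choose numbers $0<r=\omega_0\le\omega_1\le\dots\le\omega_h$ such that $\Delta\le\omega_j$ at all design points below $v_j$. For $0\le j<h$, define
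\[
s_j=\frac r{(j+1)(j+2)},\quad
\kappa_j=\max\Big\{\frac1{j+1},\frac{2^j}H,\frac{2^js_j}{\omega_j}\Big\},\quad
a_j=\frac{b\kappa_j}{6(j+2)},\quad
\ell_j=\log\frac{12\,\omega_{j+1}}{s_j}.
\]
The three terms in $\kappa_j$ correspond to three sources of credit. The first is inherited from $v_0$, the second is the surplus in \eqref{eq:prior}, and the third is gained by tolerating an extra regret of $s_j$ per round.

\begin{lemma}[Regret bound via prior credit]\label{lem:central}
Suppose that, for all $0\le j<h$,
\begin{equation}\label{eq:cond}
|\mx|+5r\le\frac H2,\qquad
a_j\ge24\,\ell_jH\big(1+\sqrt{2^{j+1}b}\big),\qquad
a_js_j\ge400\,\ell_j^2\omega_{j+1}^2 .
\end{equation}
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:fail}
\PP\big(R(n)>3B+5rn\text{ for some }n\big)\le
\sum_{j=0}^{h-1}\Big\{\frac{272\,\ell_j}{s_j}\,\Phi\Big(\frac{a_j}{8\ell_j}\Big)+e^{-a_j/\omega_{j+1}}\Big\}.
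\end{equation}
\end{lemma}

The proof is in Appendix~\ref{ec:central}.

\subsubsection{The Main Theorem}

Applying Lemma~\ref{lem:central} at a range of depths gives our main result, proved in Appendix~\ref{ec:main}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with budget $B$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:weak}, $\Reg_n\le3B+n\,\eta(B)$ for all $n$, where $\eta(B)\to0$ as $B\to\infty$. In particular, the anytime version with any $m\in(0,1)$ has $\Reg_n=o(n)$.
\item[(b)] Under Assumption~\ref{as:rate}, for all $B\ge B_0$ and all $n\ge1$,
\[
\Reg_n\le3B+C\,\Lambda(B)\,n\,\rho(B),
\]
with $\rho$ and $\Lambda$ as in \eqref{eq:rho}. The constant $C$ depends only on $(d,\beta,p)$. The threshold $B_0$ depends only on $(d,\beta,L,p,\sigma)$ and an upper bound on $|\mx|$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with earlier guarantees]
The tail condition of \citet{ZRP}, with constants uniform in $x$ as in their proof, implies bounded variance. Their setting is therefore contained in Assumption~\ref{as:rate} with $\beta=1$ and $p=2$. Taking $B=n^{(d+1)/(d+2)}$ gives
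\[
\Reg_n=O\big(n^{1-1/(d+2)}\big)\qquad(d\ge2),
\]
with an additional factor $(\log\log n)^7$ when $d=1$. The rewards may be discrete or heteroscedastic, and the objective may be discontinuous away from $x^*$.

For $d=1$, sub-Gaussian noise and $B\ge\sqrt n$, \citet{Hadiji} proves the bound
\[
412(\log_2B)^{3/2}\max\big\{B,\ nL^{1/(\beta+1)}B^{-\beta/(\beta+1)}\big\}.
\]
For large $B$, Theorem~\ref{thm:main}(b) removes the logarithmic factor when $\beta<1$ and reduces it to a power of $\log\log B$ otherwise. It does so assuming only a bounded, unknown variance.
\end{remark}

\subsection{A Matching Lower Bound}

In this subsection $\X=[0,1]^d$. Both statements are proved in Appendix~\ref{ec:lower}.

\begin{theorem}\label{thm:lower}
Let $\F=\F(\beta,L,p,\sigma)$ and $\F'=\F(\beta',L',p',\sigma')$, and let $\chi$ and $\rho$ refer to $\F$. There are $c>0$, depending only on $(d,\beta,p)$, and $n_0$, depending on the two classes, such that every policy satisfies the following for all $n,B\ge n_0$.
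\begin{itemize}
\item[(a)] If $\sup_{\F'}\Reg_n\le B$, then $\sup_{\F}\Reg_n\ge c\,n\rho(B)$.
\item[(b)] $\sup_\F\Reg_n\ge c\,(L^{d/\beta}\sigma^{p/(p-1)})^{1/(\chi+1)}\,n^{\chi/(\chi+1)}$. For $\beta=1$ and $p=2$, this remains true when the supremum is restricted to Lipschitz objectives with Gaussian noise.
\end{itemize}
\end{theorem}

Part (b) recovers the known minimax exponents. It shows that $1-1/(d+2)$ cannot be improved in the setting of \citet{ZRP}. Part (a) gives the price of adaptation.

Call a function $\theta:(0,\infty)\times(1,2]\to[0,1]$ \emph{achievable} if one policy has $\sup_{\F(\beta,L,p,\sigma)}\Reg_n=O(n^{\theta(\beta,p)+\eta})$ for all $\beta,L,p,\sigma$ and all $\eta>0$.

\begin{corollary}[All achievable exponents]\label{cor}
A function $\theta$ is achievable if and only if, for some $m\in[1/2,1]$,
\[
\theta(\beta,p)\ \ge\ \theta_m(\beta,p):=\max\Big\{m,\ 1-\frac m{d/\beta+1/(p-1)}\Big\}\qquad\text{for all }\beta,p.
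\]
The anytime version of Algorithm~\ref{alg} with exponent $m$ achieves $\theta_m$.
\end{corollary}

For $d=1$ and $p=2$, the functions $\theta_m$ are the curves found by \citet{Hadiji}. Thus optimal protection against every heavier tail costs nothing in the light-tailed exponents.

\section{Computational Considerations}\label{sec:comp}

When $G_0$ has finite support, posterior sampling is exact and needs no Markov chain. For example, with $G_0=\delta_H$,
\[
\hat\mu_v=\frac{Hg_0+\sum_{t\in T_v}g_ty_t}{g_0+\sum_{t\in T_v}g_t},
\]
where $g_0\sim\mathrm{Gamma}(\nu_v,1)$ and the $g_t$ are standard exponential, all independent. Only visited cells need to be stored. For $B\le n$, round $n$ takes $O(n\log n)$ operations and one projection onto $\X$. The corresponding cost reported for the $\infty$-GP is $O(n^3\log n)$.

\section{Concluding Remarks}

TS with a tree of optimistic DP priors is no-regret under continuity at one maximizer and an integrable noise envelope. It also attains every optimal trade-off between smoothness classes and tail classes.

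The results have several limits. They concern the new surrogate and do not sharpen the analysis of the $\infty$-GP itself. For $\beta\ge d$, we do not know whether some power of $\log\log B$ is necessary. We have not optimized constants, and our $B_0$ is exponential in $|\mx|$ and $L$ because the prior mean grows logarithmically. Finally, the bounds are worst-case ones, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem[Bai et~al.(2013)]{Bai} Bai A, Wu F, Chen X (2013) Bayesian mixture modelling and inference based Thompson sampling in Monte-Carlo tree search. \emph{NeurIPS}.
\bibitem[Baudry et~al.(2021)]{Baudry} Baudry D, Saux P, Maillard OA (2021) From optimality to robustness: Adaptive re-sampling strategies in stochastic bandits. \emph{NeurIPS}.
\bibitem[Bayati et~al.(2020)]{Bayati} Bayati M, Hamidi N, Johari R, Khosravi K (2020) Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. \emph{NeurIPS}.
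\bibitem[Bubeck et~al.(2013)]{BCL} Bubeck S, Cesa-Bianchi N, Lugosi G (2013) Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} 59(11).
\bibitem[Bubeck et~al.(2011)]{HOO} Bubeck S, Munos R, Stoltz G, Szepesv\'ari C (2011) $\mathcal X$-armed bandits. \emph{J. Mach. Learn. Res.} 12.
\bibitem[Carlsson et~al.(2021)]{Carlsson} Carlsson E, Dubhashi D, Johansson FD (2021) Thompson sampling for bandits with clustered arms. \emph{IJCAI}.
\bibitem[Coquelin and Munos(2007)]{CM} Coquelin PA, Munos R (2007) Bandit algorithms for tree search. \emph{UAI}.
\bibitem[Cutkosky et~al.(2020)]{Cutkosky} Cutkosky A, Das A, Purohit M (2020) Upper confidence bounds for combining stochastic bandits. arXiv preprint.
\bibitem[Do and Nguyen(2026)]{DoNguyen} Do TN, Nguyen HD (2026) Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.
\bibitem[Ferguson(1973)]{Ferguson} Ferguson TS (1973) A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1(2).
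\bibitem[Genalti et~al.(2024)]{Genalti24} Genalti G, Marsigli L, Gatti N, Metelli AM (2024) $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. \emph{COLT}.
\bibitem[Genalti and Metelli(2026)]{Genalti26} Genalti G, Metelli AM (2026) Parameter-free heavy-tailed bandits. arXiv:2607.29460.
\bibitem[Grant and Leslie(2020)]{Grant} Grant JA, Leslie DS (2020) On Thompson sampling for smoother-than-Lipschitz bandits. \emph{AISTATS}.
\bibitem[Hadiji(2019)]{Hadiji} Hadiji H (2019) Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}.
\bibitem[Kang et~al.(2024)]{Kang} Kang Y, Hsieh CJ, Lee TCM (2024) Online continuous hyperparameter optimization for generalized linear contextual bandits. \emph{Trans. Mach. Learn. Res.}
\bibitem[Kleinberg(2004)]{Kleinberg} Kleinberg R (2004) Nearly tight bounds for the continuum-armed bandit problem. \emph{NeurIPS}.
\bibitem[Kleinberg et~al.(2008)]{KSU} Kleinberg R, Slivkins A, Upfal E (2008) Multi-armed bandits in metric spaces. \emph{STOC}.
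\bibitem[Kocsis and Szepesv\'ari(2006)]{UCT} Kocsis L, Szepesv\'ari C (2006) Bandit based Monte-Carlo planning. \emph{ECML}.
\bibitem[Locatelli and Carpentier(2018)]{LC} Locatelli A, Carpentier A (2018) Adaptivity to smoothness in $\mathcal X$-armed bandits. \emph{COLT}.
\bibitem[Lu et~al.(2019)]{Lu} Lu S, Wang G, Hu Y, Zhang L (2019) Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. \emph{ICML}.
\bibitem[Riou and Honda(2020)]{Riou} Riou C, Honda J (2020) Bandit algorithms based on Thompson sampling for bounded reward distributions. \emph{ALT}.
\bibitem[Vashishtha and Maillard(2026)]{VM} Vashishtha S, Maillard OA (2026) Bounded-memory Dirichlet process posterior sampling: Logarithmic regret where parametric approximations stall. arXiv:2612.39248.
\bibitem[Wei and Srivastava(2021)]{Wei} Wei L, Srivastava V (2021) Minimax policy for heavy-tailed bandits. \emph{IEEE Control Systems Letters} 5(4).
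\bibitem[Zhang et~al.(2026)]{ZRP} Zhang Z, Ren T, Peng Y (2026) Nonparametric Bayesian optimization for general rewards. arXiv:2602.07411.
\bibitem[Zhu and Mineiro(2022)]{ZM} Zhu Y, Mineiro P (2022) Contextual bandits with smooth regret: Efficient learning in continuous action spaces. \emph{ICML}.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:gamma}}\label{ec:conc}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use Kolmogorov's truncation argument. Put $\delta=\Phi(a)/s$. We may assume $\delta\le1/17$. Let $\mathcal G_t$ contain all information up to and including the choice of the path in round $t$. Let $I_t$ indicate that this path passes through $v$, and set $q_t=a+s\sum_{i\le t}I_i$. Both $I_t$ and $q_t$ are $\mathcal G_t$-measurable. Define
\[
V=\sum_{t\ge1}I_t\min\{\epsilon_t^2/q_t^2,1\},\qquad
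\zeta_t=I_t\epsilon_t\mathbf 1\{|\epsilon_t|\le q_t\},\qquad
U_t=\sum_{i\le t}\frac{\zeta_i-\E[\zeta_i\mid\mathcal G_i]}{q_i}.
\]
The integrand defining $\Phi$ is nonincreasing, and $q_t=a+sN$ at the $N$th visit to $v$. Hence $\E V\le\delta$. The process $U$ is a martingale with $\E U_t^2\le\E V$. By the Markov and Doob inequalities, with probability at least $1-17\delta$ we have $V<1$ and $\sup_t|U_t|\le1/4$. We work on this event.

Since $V<1$, no term of $V$ equals one. Thus $\zeta_t=I_t\epsilon_t$ for all $t$, and $\sum_{i\le t}I_i\epsilon_i^2\le q_t^2V\le q_t^2$. This is the second claim.

Since $q_t$ is nondecreasing, summation by parts gives
\[
\Big|\sum_{i\le t}\big(\zeta_i-\E[\zeta_i\mid\mathcal G_i]\big)\Big|\le2q_t\sup_i|U_i|\le q_t/2 .
\]
For $z>a$ we have $\int_a^\infty\min\{z^2/q^2,1\}\,dq=2z-a\ge z$. As the noise is centered, it follows that
\[
\big|\E[\zeta_i\mid\mathcal G_i]\big|\le I_i\,\E\big[|\epsilon_i|\mathbf 1\{|\epsilon_i|>a\}\mid\mathcal G_i\big]\le I_i\Phi(a)\le I_is/2 .
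\]
These terms sum to at most $q_t/2$, which proves the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $u=\pm g/(2A)$, so that $|u|\le1/2$. The Laplace functional of the gamma process is $\E\exp(\int u\,d\Gamma)=\exp(-\int\log(1-u)\,d\alpha)$. Since $-\log(1-u)-u\le u^2$ for $|u|\le1/2$,
\[
\E\exp\Big(\int u\,d\Gamma-\int u\,d\alpha\Big)\le\exp\Big(\int u^2\,d\alpha\Big)\le e^{1/4}.
\]
Markov's inequality, applied for both signs, gives the bound $2e^{1/4}e^{-\ell}\le3e^{-\ell}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:central}}\label{ec:central}

For a cell $v$ and a tolerance $s\ge0$, define the \emph{credit}
\[
W_v(s)=\nu_v(H-\mx+s)+\sum_{t\in T_v}\big(s-\Delta(x_t)\big).
\]
It changes over time through $T_v$. By \eqref{eq:cond}, $H-\mx+s\ge H/2$. The following properties hold at all times for a cell $v$ of depth $k$.
\begin{itemize}
\item[(W1)] $W_v$ is affine in $s$, with slope at least $N_v$.
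\item[(W2)] If $\Delta\le\omega$ at all design points below $v$, then $W_v(s)\ge B2^{-k}/2$ for $s\ge\omega$. This uses $\nu_v\ge B2^{-k}/H$.
\item[(W3)] If $v$ has children $u$ and $w$, then $W_v(s)\ge W_u(s)+W_w(s)+B2^{-k}/(2H)$. This uses $\nu_v-\nu_u-\nu_w=B2^{-k}/H^2$.
\item[(W4)] $\int(y-\mx+s)\,\alpha_v(dy)=W_v(s)+\sum_{t\in T_v}\epsilon_t$.
\end{itemize}
Put $r_j=r+4\sum_{i<j}s_i$, so that $r_j\le5r$ for all $j\le h$. For $j<h$, let $w_j$ be the sibling of $v_j$ and set $\lambda_j=\mx-r_j-2s_j$. Note that $|\lambda_j|\le H/2$ and $\ell_j\ge1$. Since $s_j\le\omega_{j+1}$, the last condition in \eqref{eq:cond} implies $\omega_{j+1}\le a_j$.

\paragraph{Step 1: Reward noise.}
For each $j<h$ and $u\in\{v_j,w_j\}$, apply Lemma~\ref{lem:noise} with parameters $a_j/(8\ell_j)$ and $s_j/(8\ell_j)$. The two applications at level $j$ fail with total probability at most the first term in the $j$th summand of \eqref{eq:fail}. Otherwise, at all times,
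\begin{equation}\label{eq:noise}
\max\Big\{\Big|\sum_{t\in T_u}\epsilon_t\Big|,\ \Big(\sum_{t\in T_u}\epsilon_t^2\Big)^{1/2}\Big\}\le E_u:=\frac{a_j+s_jN_u}{8\ell_j}.
\end{equation}

\paragraph{Step 2: Atypical posterior draws.}
For $u\in\{v_j,w_j\}$, the quantity
\[
A_u=3H(1+\sqrt{\nu_u})+\Big(\sum_{t\in T_u}(y_t-\lambda_j)^2\Big)^{1/2}
\]
bounds the norms of $y\mapsto y-\lambda_j$ in $L^\infty(\alpha_u)$ and $L^2(\alpha_u)$. Call a round that reaches $v_{j+1}$ \emph{$j$-typical} if its draws satisfy
\[
\Big|\int(y-\lambda_j)\,d\Gamma_u-\int(y-\lambda_j)\,d\alpha_u\Big|\le2A_u\ell_j\qquad\text{for both }u\in\{v_j,w_j\}.
\]
Let $M_j$ count the completed rounds that reached $v_{j+1}$ and were not $j$-typical.

The draws at each level are fresh. Given the past and the arrival at $v_{j+1}$, Lemma~\ref{lem:gamma} therefore shows that a round fails to be $j$-typical with probability at most $\pi_j:=6e^{-\ell_j}=s_j/(2\omega_{j+1})$. Since $1+(e-1)\pi_j\le e^{2\pi_j}$, the process $\exp(M_j-2\pi_jN_{v_{j+1}})$ is a nonnegative supermartingale starting at one. By Ville's inequality, except with probability $e^{-a_j/\omega_{j+1}}$, at all times,
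\begin{equation}\label{eq:bad}
\omega_{j+1}M_j\le a_j+s_jN_{v_{j+1}}.
\end{equation}
The failure probabilities add up to the right side of \eqref{eq:fail}. From now on we assume \eqref{eq:noise} and \eqref{eq:bad} for all $j<h$. The rest of the proof is deterministic.

\paragraph{Step 3: Typical draws track the credit.}
For $u\in\{v_j,w_j\}$ and $t\in T_u$,
\[
|y_t-\lambda_j-\epsilon_t|=|r_j+2s_j-\Delta(x_t)|\le5\omega_{j+1}.
\]
Also $\nu_u\le2^{j+1}b$. Consequently,
\[
A_u\le3H\big(1+\sqrt{2^{j+1}b}\big)+E_u+5\omega_{j+1}\sqrt{N_u}\le3E_u .
\]
Here the first term is at most $E_u$ by the second condition in \eqref{eq:cond}. The last term is at most $E_u$ by the third condition and $a_j+s_jN_u\ge2\sqrt{a_js_jN_u}$. By (W4), in every $j$-typical round,
\begin{equation}\label{eq:track}
\Big|\int(y-\lambda_j)\,d\Gamma_u-W_u(r_j+2s_j)\Big|\le(6\ell_j+1)E_u\le a_j+s_jN_u ,
\end{equation}
where credits and counts are taken just before the round. The integral in \eqref{eq:track} has the same sign as $\hat\mu_u-\lambda_j$.

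\paragraph{Step 4: Induction toward the root.}
We claim that, for $j=0,\dots,h$ and at all times,
\begin{equation}\label{eq:inv}
W_{v_j}(r_j)\ge\frac b2\max\Big\{\frac1{j+1},\frac{2^j}H\Big\}.
\end{equation}
For $j=0$ this follows from (W2). Assume it for some $j<h$. We have $W_{v_j}(r_j)\ge0$, and (W2) gives $W_{v_j}(r_j+\omega_j)\ge2^jb/2$. Since $s_j\le\omega_j$, affine interpolation yields $W_{v_j}(r_j+s_j)\ge(s_j/\omega_j)2^jb/2$. Combining this with \eqref{eq:inv} and monotonicity, we obtain
\begin{equation}\label{eq:good}
W_{v_j}(r_j+s_j)\ge b\kappa_j/2=3(j+2)a_j .
\end{equation}
By (W1), $W_{v_j}(r_j+2s_j)>a_j+s_jN_{v_j}$. Hence \eqref{eq:track} shows that $\hat\mu_{v_j}>\lambda_j$ in every $j$-typical round.

If a $j$-typical round enters $w_j$, then $\hat\mu_{w_j}\ge\hat\mu_{v_j}>\lambda_j$. By \eqref{eq:track} and (W1), just before that round,
\[
W_{w_j}(r_j+3s_j)\ge W_{w_j}(r_j+2s_j)+s_jN_{w_j}\ge-a_j .
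\]
The credit on the left is initially positive, and each visit to $w_j$ lowers it by at most $\omega_{j+1}$. Count the visits from the most recent $j$-typical visit to $w_j$ onward, or from the start if there has been none. There are at most $1+M_j$ of them. Thus, at all times,
\begin{equation}\label{eq:sib}
W_{w_j}(r_j+3s_j)\ge-a_j-\omega_{j+1}(1+M_j)\ge-3a_j-s_jN_{v_{j+1}},
\end{equation}
where we used $\omega_{j+1}\le a_j$ and \eqref{eq:bad}.

Now $r_{j+1}=r_j+4s_j$. Applying (W1), (W3), \eqref{eq:good} and \eqref{eq:sib} gives
\begin{align*}
W_{v_{j+1}}(r_{j+1})
&\ge W_{v_j}(r_j+3s_j)+W_{w_j}(r_j+3s_j)+\frac{2^{j+1}b}{2H}+s_jN_{v_{j+1}}\\
&\ge3(j+1)a_j+\frac{2^{j+1}b}{2H}
\ \ge\ \frac b{2(j+2)}+\frac{2^{j+1}b}{2H}.
\end{align*}
The last step uses $\kappa_j\ge1/(j+1)$. This proves \eqref{eq:inv} for $j+1$.

At the root, $\nu_{v_h}=2B/H$ and $H-\mx+r_h\le3H/2$. So $W_{v_h}(r_h)\ge0$ after round $n$ implies $R(n)\le3B+5rn$. \qed

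\section{Proof of Theorem~\ref{thm:main}}\label{ec:main}

Let $S=\sup_{n\ge1}(R(n)-3B)_+/n$. Then $\Reg_n\le3B+n\E S$ and $S\le\sup_x\Delta(x)$. Lemma~\ref{lem:central} bounds $\PP(S>5r)$.

\paragraph{Part (a).}
Fix $r>0$. By continuity at $x^*$ and \eqref{eq:diam}, there is $h\ge1$, independent of $B$, for which $\omega_0=r$ is a valid choice. Take $\omega_j=\max\{r,\sup_x\Delta(x)\}$ for $j\ge1$. As $B\to\infty$, the numbers $s_j,\ell_j,\omega_j$ stay fixed, $a_j\ge B2^{-h}/(6(h+1)^2)$, and $H$ grows logarithmically. Hence $h\le H$ and \eqref{eq:cond} hold for large $B$, and the right side of \eqref{eq:fail} tends to zero. Since $S$ is bounded, $\limsup_{B\to\infty}\E S\le5r$. As $r$ was arbitrary, $\eta(B):=\E S\to0$.

In the anytime version with $m<1$, epoch $k$ therefore has expected regret $o(2^k)$. Summing over epochs gives $\Reg_n=o(n)$.

\paragraph{Part (b).}
Below, $C$ denotes constants that depend only on $(d,\beta,p)$. ``Large $B$'' refers to a threshold with the dependence allowed for $B_0$. Write
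\[
D=d/\beta,\qquad \bar L=4^\beta L,\qquad \rho=\rho(B),\qquad r(h)=\bar L2^{-h/D}.
\]
Let $h_*$ be the largest integer with $r(h_*)\ge\rho$. For large $B$ we have $h_*\ge1$. Fix $1\le h\le h_*$. By \eqref{eq:diam}, we may take $r=r(h)$ and $\omega_j=r2^{j/D}\le\bar L$.

\emph{Step 1: Checking the conditions.} Because $\chi>\max\{D,1\}$, the lower bounds
\begin{equation}\label{eq:poly}
b=B(r/\bar L)^D\ge B(\rho/\bar L)^D\qquad\text{and}\qquad Br\ge B\rho
\end{equation}
both grow like positive powers of $B$, uniformly in $h$. In particular $b\ge1$ for large $B$, so $h\le H$. For $j<h$,
\[
\ell_j\le C(j+1)\le CH,\qquad a_j\ge\frac{2^jb}{12H^2},\qquad s_j\ge\frac r{2H^2}.
\]
The first condition in \eqref{eq:cond} holds for large $B$ because $r\le\bar L$. The second holds because $2^jb\ge b$ outgrows every power of $H$. For the third, note that
\[
\frac{a_js_j}{\ell_j^2\omega_{j+1}^2}\ge\frac1{CH^6}\cdot\frac br\,2^{j(1-2/D)}.
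\]
The expression $(b/r)2^{j(1-2/D)}$ is monotone in $j\in[0,h]$. Its end values are $b/r\ge b/\bar L$ and $Br/\bar L^2$. By \eqref{eq:poly}, both outgrow every power of $H$. So \eqref{eq:cond} holds for large $B$, uniformly in $h\le h_*$.

\emph{Step 2: The failure probability.} Put $\gamma=\chi(p-1)=1+D(p-1)$. The definitions of $b$ and $\rho$ give
\[
\sigma^pb^{1-p}/r=4^{d(p-1)}(\rho/r)^\gamma .
\]
By \eqref{eq:phi} and $2p+1\le5$,
\[
\frac{\ell_j}{s_j}\,\Phi\Big(\frac{a_j}{8\ell_j}\Big)\le C\,\frac{\sigma^p\ell_j^p\,a_j^{1-p}}{s_j}\le C\,(\rho/r)^\gamma\,(j+1)^5\kappa_j^{1-p}.
\]
If $\beta<d$, then $D>1$ and $\kappa_j\ge2^{j(1-1/D)}/((j+1)(j+2))$. In this case $\sum_j(j+1)^5\kappa_j^{1-p}\le C$.

If $\beta\ge d$, let $J=\lceil\log_2H\rceil$. Use $\kappa_j\ge1/(j+1)$ for $j\le J$ and $\kappa_j\ge2^{j-J}$ for $j>J$. This gives
\[
\sum_j(j+1)^5\kappa_j^{1-p}\le(J+1)^7+\sum_{i\ge1}(J+1+i)^5\,2^{-i(p-1)}\le C(J+1)^7 .
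\]
In both cases the sum is at most $C\Lambda(B)$ for large $B$.

The exponential terms in \eqref{eq:fail} sum to at most $H\exp(-b/(12H^2\bar L))$. By \eqref{eq:poly} this decays faster than every power of $B$, so it is at most $(\rho/\bar L)^\gamma\le(\rho/r)^\gamma$ for large $B$. We conclude that
\[
\PP\big(S>5r(h)\big)\le C\Lambda(B)\big(\rho/r(h)\big)^\gamma,\qquad1\le h\le h_* .
\]

\emph{Step 3: Summing over depths.} We have $S\le L\le r(0)$ and $\rho\le r(h_*)<2^{1/D}\rho$. Therefore
\begin{align*}
\E S&\le5r(h_*)+\sum_{h=1}^{h_*}5r(h-1)\,\PP\big(S>5r(h)\big)\\
&\le C\rho+C\Lambda(B)\,\rho\sum_{h=1}^{h_*}\big(\rho/r(h)\big)^{D(p-1)}
\le C\rho+C\Lambda(B)\,\rho\sum_{i\ge0}2^{-i(p-1)}.
\end{align*}
Hence $\E S\le C\Lambda(B)\rho$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{ec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction combines the hidden peaks of \citet{LC} and \citet{Hadiji} with the rare large rewards of \citet{BCL}. We first prove (a) for large $B$ under the extra condition $B\le n\rho(B)$.

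\emph{Step 1: The models.} Let $\delta=c_1\rho(B)$, and put
\[
w=(2\delta/L)^{1/\beta},\qquad K=\lfloor1/(4w)\rfloor^d,\qquad Y=\big(\sigma^p/(4\delta)\big)^{1/(p-1)}.
\]
For large $B$ we have $w\le1/4$, and so $K\ge(8w)^{-d}$. It follows that
\[
KY\ge8^{-d}\,2^{-d/\beta}\,4^{-1/(p-1)}c_1^{-\chi}B .
\]
Choose $c_1\in(0,1]$, depending only on $(d,\beta,p)$, so that $KY\ge8B$. Since $\delta\to0$ as $B\to\infty$, we may also assume $2\delta\le\min\{1,Y\}$, $\delta\le4^{-\beta'}L'$ and $c_1K\ge8$.

Model $0$ is noiseless, with objective $\mu_0(x)=\delta\min\{1,(4x^{(1)}-2)_+\}$, where $x^{(1)}$ is the first coordinate. Its gap vanishes within distance $1/4$ of $(1,\dots,1)$ and never exceeds $\delta$. So it belongs to $\F'$.

Choose disjoint open cubes $Q_1,\dots,Q_K\subset[0,1/2]^d$ of side $2w$, with centers $z_i$. Let $g_i(x)=(2\delta-L\|x-z_i\|^\beta)_+$, which vanishes outside $Q_i$. In model $i$, the reward at $x$ is $\mu_0(x)+Y$ with probability $g_i(x)/Y$, and $\mu_0(x)$ otherwise. Its mean $\mu_0+g_i$ has maximum $2\delta$ at $z_i$. The gap equals $L\|x-z_i\|^\beta$ on $Q_i$. Outside $Q_i$ it lies between $\delta$ and $2\delta=Lw^\beta$. The centered $p$th moment is at most $2g_i(x)Y^{p-1}\le\sigma^p$. So model $i$ belongs to $\F$.

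\emph{Step 2: Comparing the models.} Let $N_i$ be the number of evaluations in $Q_i$ among the first $n$. In model $0$ each of them costs $\delta$, so some $i$ has $\E_0N_i\le B/(K\delta)$. For this $i$,
\[
\PP_0(N_i>n/2)\le\frac{2B}{K\delta n}\le\frac2{c_1K}\le\frac14 .
\]
Couple the runs in models $0$ and $i$ so that they agree until model $i$ first pays the extra amount $Y$. This happens within $n$ rounds with probability at most $(2\delta/Y)\E_0N_i\le2B/(KY)\le1/4$. Hence $\PP_i(N_i\le n/2)\ge1/2$, and the regret in model $i$ is at least $n\delta/4$. This proves (a) in the present case, with $c=c_1/4$.

\emph{Step 3: The remaining claims.} Let
\[
B_n=(L^{d/\beta}\sigma^{p/(p-1)})^{1/(\chi+1)}n^{\chi/(\chi+1)},
\]
which solves $B_n=n\rho(B_n)$. Apply Steps 1 and 2 with $\F'=\F$ and $B=B_n$. Either model $0$ has regret above $B_n$, or some model $i$ has regret at least $cB_n$. This gives the bound in (b). If $B>n\rho(B)$, then $B>B_n$ and $n\rho(B)\le B_n$, so (a) follows from (b).

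Finally, let $\beta=1$ and $p=2$. The objectives above are then $L$-Lipschitz. Give all the models $N(0,\sigma^2)$ noise instead. The Kullback--Leibler divergence between the runs in models $0$ and $i$ is at most $2\delta^2\E_0N_i/\sigma^2\le B/(2KY)\le1/16$. By Pinsker's inequality their total variation distance is at most $1/4$, which replaces the coupling in Step 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Consider the anytime version with exponent $m$. The epochs whose budget is below $B_0$ contribute a bounded amount, uniformly over the class. By Theorem~\ref{thm:main}(b), each later epoch $k$ contributes $O(2^{km}+\Lambda(2^{km})2^{k(1-m/\chi)})$. Both exponents are positive, so summing gives $\Reg_n=O(n^m+\Lambda(n)n^{1-m/\chi})$. Thus $\theta_m$, and every larger function, is achievable.

Conversely, let $\theta$ be achievable and put $m=\inf\theta$. Theorem~\ref{thm:lower}(b) gives $\theta\ge\chi/(\chi+1)>1/2$, so $m\in[1/2,1]$. Given $\eta>0$, choose $(\beta',p')$ with $\theta(\beta',p')<m+\eta$. For large $n$, the regret on $\F(\beta',1,p',1)$ is at most $B=n^{m+\eta}$. Theorem~\ref{thm:lower}(a) then gives $\theta(\beta,p)\ge1-(m+\eta)/\chi$ for all $(\beta,p)$. Letting $\eta\downarrow0$ and using $\theta\ge m$, we obtain $\theta\ge\theta_m$.
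\end{proof}

\end{document}
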